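\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Backward collision times of frozen CMS models]{On the backward collision times of frozen Calogero-Moser-Sutherland particle models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Frozen Calogero-Moser-Sutherland particle models are ODEs whose solutions usually end in a collision when time is reversed. The time up to this collision is, up to its sign, a de Bruijn-Newman constant. We show that it is exactly exponentially distributed, for every number $N\ge2$ of particles, if the particles are the eigenvalues of a GOE or COE matrix. The same holds for particular Laguerre and Jacobi ensembles with $\beta=1$. In the Gaussian case this is part of a lack-of-memory property under finite free convolution which characterizes the centered GOE up to scaling. As applications we find the correction of order $1/N$ in the limit law of the smallest GOE gap, and the limit distribution of the de Bruijn-Newman constants of the Weil polynomials of a fixed degree over large finite fields.
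\end{abstract}

\maketitle

\section{Introduction}

Let $N$ ordered particles move on an interval $I\subset\mathbb R$, so that the state space is
$$C_N:=\{x\in I^N:\> x_1\le x_2\le\ldots\le x_N\}.$$
In the Calogero-Moser-Sutherland models of Hermite, Laguerre, and Jacobi type the motion is a diffusion which depends on an inverse temperature. If this parameter tends to $\infty$ and time is rescaled, one is left with the ODEs
\begin{align}\label{ODE-intro}
x_i'&=\sum_{j:\,j\ne i}\frac1{x_i-x_j},\\
x_i'&=\sum_{j:\,j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac{\nu}{x_i},\notag\\
x_i'&=(p-q)-(p+q)x_i+2\sum_{j:\,j\ne i}\frac{1-x_ix_j}{x_i-x_j}\notag
\end{align}
for $I=\mathbb R$, $[0,\infty[$, and $[-1,1]$ respectively, where $\nu>0$ and $p,q>N-1$; see \cite{AV, AVW, VW}.

The future of these systems is well understood. Each $x\in C_N$ is the starting point of a unique solution $(\Phi_t(x))_{t\ge0}$, which lies in the interior of $C_N$ for $t>0$; see \cite{VW, AVW}. Voit \cite{V} estimates the speed with which these solutions approach the special solutions formed by the zeros of the classical orthogonal polynomials. He also shows that each of the ODEs is equivalent to an inverse heat equation for a polynomial whose zeros are the particles, and he does the same for a noncompact Jacobi model and a model on the torus. In the first case the polynomial is $H(t,z)=\prod_i(z-x_i(t))$, and the equation is $H_t+\frac12H_{zz}=0$; see also \cite{C, CSV, T}.

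In this paper we look at the past. We call
\begin{equation}\label{def-age}
T(x):=\sup\{t\ge0:\> x\in\Phi_t(C_N)\}
\end{equation}
the \emph{age} of $x\in C_N$. This is the time for which the ODE can be solved backwards until the particles collide with each other or with an end point of $I$. In the Hermite case, the solution $H(t,\cdot)$ of the inverse heat equation has only real zeros precisely for $t\ge -T(x)$. Thus $-T(x)$ is the analogue for polynomials of the constant which de Bruijn \cite{Br} and Newman \cite{N} attached to the Riemann $\Xi$-function, and which is nonnegative for that function by \cite{RT}. Such constants can be estimated by means of close pairs of zeros \cite{CSV}, but they can rarely be computed. For $L$-functions over function fields, for instance, a formula is given in \cite{ACM} only in genus one. Heat flows of random polynomials and of characteristic polynomials of random matrices are studied in \cite{HH, HHJK, As}, mainly with regard to the distribution of the zeros for $N\to\infty$.

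We ask how old the spectrum of a random matrix is. In the Hermite case $T(x)$ is a zero of a discriminant of degree $N(N-1)/2$ in $t$, and so one might expect asymptotic answers at best. However, if $X$ is the spectrum of a GOE matrix, i.e., of a real symmetric $N\times N$ matrix $M$ with density proportional to $e^{-\operatorname{tr}M^2/2}$, then
\begin{equation}\label{main-intro}
\mathbb P(T(X)\ge t)=e^{-N(N-1)t/2}\qquad\text{for all } N\ge2,\ t\ge0 .
\end{equation}
Moreover, $T(X)$ is independent of the configuration at the collision. Each of the five models in \cite{V} has an ensemble with these two properties. Apart from the noncompact Jacobi case, the ensembles and the rates of the exponential distributions are as follows.

\medskip
\begin{center}
\begin{tabular}{l|l|l}
model & ensemble & rate\\ \hline
Hermite & GOE & $N(N-1)/2$\\
Laguerre & singular values of a real & $N(N+\nu-1)$\\
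 & $N\times(N+1)$ Gaussian matrix & \\
Jacobi & density $\propto\prod_{i<j}(x_j-x_i)$ & $N(N+1)(3p+3q-2N+2)/6$\\
torus & COE & $N(N^2-1)/6$
\end{tabular}
\end{center}
\medskip

The proofs of these laws are short. They combine the linearity of the inverse heat equations with the familiar fact that Lebesgue measure on the coefficients of a polynomial gives its real or unimodular zeros a repulsion with exponent $\beta=1$; see e.g.~\cite{DH, FMS}. The value $\beta=1$ is essential: for the other $\beta$-Hermite ensembles the age is not exponentially distributed. We also show that among all Dyson Brownian motions with $\beta\ge1$, observed at a fixed time, the one with $\beta=1$ and start in $0$ has the stochastically smallest age.

Formula (\ref{main-intro}) is a special case of a lack of memory of the GOE with respect to the finite free convolution $\boxplus$ of \cite{W, MSS}. For every $y\in C_N$ with $y_1+\ldots+y_N=0$, the spectrum $X$ has the form $y\boxplus X'$ with a real configuration $X'$ with probability $e^{-\|y\|^2/2}$, and on this event $X'$ is again a GOE spectrum. We prove that the centered GOE spectra with arbitrary variance are the only centered random configurations without memory in this sense. They are therefore the exponential distributions of the finite free convolution.

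We give two applications. The first one concerns the smallest gap $G$ between the eigenvalues of a GOE matrix. Feng, Tian, and Wei \cite{FTW} proved a Poisson limit theorem for the small gaps, which implies that $N^2G^2/8$ is asymptotically exponential; see \cite{BB, FW} for other ensembles. Their theorem contains no rate of convergence, and we are not aware of one in the literature. A comparison of $G^2/4$ with the age leads to
\begin{equation}\label{gap-intro}
\mathbb P\Bigl(\frac{N(N-1)}8\,G^2>u\Bigr)=e^{-u}\Bigl(1-\frac{4u^2}{3N}\Bigr)+O\Bigl(\Bigl(\frac{\ln N}N\Bigr)^{3/2}\Bigr)
\end{equation}
uniformly in $u\ge0$, and to explicit two-sided bounds for every $N$. The second application is arithmetic. If a Weil polynomial of fixed degree $2N$ over a finite field is chosen uniformly, then the negative of its de Bruijn-Newman constant in the sense of \cite{ACM} becomes exponentially distributed with rate $N(N+1)(4N-1)/6$ as the size of the field tends to $\infty$.

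The sections are arranged by models. Section 2 contains the Hermite case, and Section 3 the proof of (\ref{gap-intro}). The Laguerre case follows in Section 4, the compact and noncompact Jacobi cases in Sections 5 and 6, and the torus case in Section 7.

Throughout, $\|\cdot\|$ is the euclidean norm, $e_l$ is the $l$-th elementary symmetric polynomial, and $\Delta(x):=\prod_{i<j}(x_j-x_i)$.

\section{The Hermite case}

Let $N\ge2$. This section deals with the ODE
\begin{equation}\label{ODE-a}
x_i'(t)=\sum_{j:\,j\ne i}\frac1{x_i(t)-x_j(t)}\qquad(i=1,\ldots,N)
\end{equation}
on $C_N^A:=\{x\in\mathbb R^N:\,x_1\le\ldots\le x_N\}$. Its right hand side is $\nabla\ln\Delta$, and the derivative of a function along the solutions is given by the operator
$$D:=\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}.$$
Let $\mathcal M_N$ be the affine space of monic real polynomials of degree $N$, equipped with Lebesgue measure on the coefficients. The map
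$$x\longmapsto P_x(z):=\prod_{i=1}^N(z-x_i)$$
is a homeomorphism from $C_N^A$ onto the closed set $\mathcal R_N\subset\mathcal M_N$ of polynomials with only real zeros, and its Jacobian has modulus $\Delta(x)$. We start from the following facts; see \cite{VW} and Section 2 of \cite{V}.

\begin{theorem}\label{known-a}
For $x\in C_N^A$ there is a unique continuous map $t\mapsto\Phi_t(x)$ on $[0,\infty[$ with $\Phi_0(x)=x$ which, for $t>0$, takes values in the interior of $C_N^A$ and solves (\ref{ODE-a}). It satisfies $P_{\Phi_t(x)}=K_tP_x$ with $K_t:=\exp(-\frac t2\partial_z^2)$.
\end{theorem}

The operators $K_t$ ($t\in\mathbb R$) form a group of affine maps of $\mathcal M_N$ with determinant $1$. We define the age $T$ by (\ref{def-age}). The next lemma and its proof apply without change to all models of this paper.

\begin{lemma}\label{age-lemma}
\begin{enumerate}
\item[\rm(1)] For $t\ge0$ we have $\{T\ge t\}=\Phi_t(C_N^A)$ and $T\circ\Phi_t=T+t$. Each $x$ with $T(x)<\infty$ has a unique representation $x=\Phi_t(b)$ with $t\ge0$ and $b\in\partial C_N^A$. Here $t=T(x)$, and we write $b=b(x)$.
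\item[\rm(2)] Let $\gamma>0$, and let $X$ be a random configuration with
\begin{equation}\label{scaling}
\mathbb P(X\in\Phi_t(B))=e^{-\gamma t}\,\mathbb P(X\in B)
\end{equation}
for all $t\ge0$ and all Borel sets $B$. Then $T(X)$ is exponentially distributed with rate $\gamma$ and independent of $b(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\Phi_t$ form a semigroup of injective maps. Hence the sets $\Phi_t(C_N^A)=\{x:\,K_{-t}P_x\in\mathcal R_N\}$ decrease in $t$, and they equal $\{T\ge t\}$ because $\mathcal R_N$ is closed. By injectivity, $T(\Phi_t(x))\ge t+r$ is equivalent to $T(x)\ge r$. Furthermore, $T=0$ on the boundary by Theorem \ref{known-a}, and $T>0$ in the interior, where the ODE can be solved backwards for a short time. This proves (1). For (2) we apply (\ref{scaling}) first to $B=C_N^A$, and then to $B=\{T<\infty,\ b\in E\}$ with a Borel set $E$, for which $\Phi_t(B)=\{t\le T<\infty,\ b\in E\}$.
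\end{proof}

We now embed the flow into a larger semigroup. Each $P\in\mathcal M_N$ can be written uniquely as
$$P(z)=\exp\Bigl(-\sum_{j=1}^N\kappa_j\partial_z^j\Bigr)z^N\qquad\text{with}\quad\kappa=\kappa(P)\in\mathbb R^N .$$
Indeed, the coefficient of $z^{N-j}$ on the right is the sum of $-\frac{N!}{(N-j)!}\kappa_j$ and a polynomial in $\kappa_1,\ldots,\kappa_{j-1}$. This also shows that $P\mapsto\kappa(P)$ has constant Jacobian. Up to normalization, the $\kappa_j$ are the finite free cumulants of \cite{AP}, and the finite free convolution is given by $\kappa(P\boxplus Q)=\kappa(P)+\kappa(Q)$. By a theorem of Walsh \cite{W}, $P\boxplus Q\in\mathcal R_N$ for $P,Q\in\mathcal R_N$; see also \cite{MSS}. We may thus define $x\boxplus y\in C_N^A$ by $P_{x\boxplus y}=P_x\boxplus P_y$, and we write $\kappa(x):=\kappa(P_x)$. The first two coefficients of $P_x$ give
\begin{equation}\label{norm-kappa}
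x_1+\ldots+x_N=N\kappa_1(x),\qquad \|x\|^2=N\kappa_1(x)^2+2N(N-1)\kappa_2(x).
\end{equation}
Let $C_N^0:=\{x\in C_N^A:\,\kappa_1(x)=0\}$ be the set of centered configurations. By Theorem \ref{known-a}, the flow adds $t/2$ to $\kappa_2$ and fixes the other cumulants. Hence
\begin{equation}\label{flow-conv}
\Phi_t(x)=\Phi_t(0)\boxplus x,\qquad \Phi_t(0)\in C_N^0,\qquad \tfrac12\|\Phi_t(x)\|^2=\tfrac12\|x\|^2+\gamma_Nt,
\end{equation}
where
$$\gamma_N:=N(N-1)/2 .$$

By a \emph{GOE spectrum} we mean a random vector in $C_N^A$ with the density $\rho_N/Z_N$, where
$$\rho_N(x):=\Delta(x)\,e^{-\|x\|^2/2},\qquad Z_N:=\int_{C_N^A}\rho_N(x)\,dx;$$
see \cite{F}. We use the notation $\rho_N$ also for $N=0,1$, with empty products equal to $1$.

\begin{theorem}\label{memoryless-a}
Let $X$ be a GOE spectrum. Then for all $y\in C_N^0$ and all Borel sets $B\subset C_N^A$,
$$\mathbb P(X\in y\boxplus B)=e^{-\|y\|^2/2}\,\mathbb P(X\in B).$$
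\end{theorem}

\begin{proof}
In the coordinates $\kappa$, the measure $\Delta(x)\,dx$ is a multiple of Lebesgue measure, and $x\mapsto y\boxplus x$ is a translation. This translation maps $C_N^A$ into itself, and $\|y\boxplus x\|^2=\|y\|^2+\|x\|^2$ by (\ref{norm-kappa}).
\end{proof}

This leads to the distribution of the age. For $y\in C_{N-2}^A$ and $c\in\mathbb R$ we denote by $(y,c,c)$ the point of $\partial C_N^A$ obtained by ordering these $N$ numbers.

\begin{theorem}\label{main-a}
Let $X$ be a GOE spectrum. Then $T(X)$ is exponentially distributed with rate $\gamma_N$ and independent of $b(X)$. Almost surely, $b(X)=(Y,\xi,\xi)$ has exactly one double point $\xi$, and $(Y,\xi)$ has the density
\begin{equation}\label{collision-density}
\pi(y,c)=\frac{2}{\gamma_NZ_N}\,P_y(c)^2\,\rho_{N-2}(y)\,e^{-c^2}\qquad\text{on } C_{N-2}^A\times\mathbb R .
\end{equation}
\end{theorem}

\begin{proof}
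The first statement follows from Theorem \ref{memoryless-a}, (\ref{flow-conv}), and Lemma \ref{age-lemma}. For the second one, consider the smooth map
$$\Psi(t,c,Q):=K_t\bigl((z-c)^2Q\bigr)\qquad(t,c\in\mathbb R,\ Q\in\mathcal M_{N-2}).$$
Its Jacobian does not depend on $t$, as $\det K_t=1$. At $t=0$, the derivatives with respect to $t$ and $c$ are $-\frac12((z-c)^2Q)''$ and $-2(z-c)Q$, and the derivative with respect to $Q$ is the multiplication by $(z-c)^2$. In the bases formed by the powers of $z-c$ we obtain a triangular matrix with the diagonal $-Q(c),-2Q(c),1,\ldots,1$. Thus the Jacobian has modulus $2Q(c)^2$.

By Lemma \ref{age-lemma}, $\Psi$ maps $[0,\infty[\,\times\mathbb R\times\mathcal R_{N-2}$ onto $\mathcal R_N$, because $T$ is finite by (\ref{flow-conv}). It is injective on the subset of full measure where $t>0$, $Q(c)\ne0$, and $Q$ has simple zeros. We put $Q=P_y$ and conclude from (\ref{flow-conv}) that $(T(X),Y,\xi)$ has the density $2Z_N^{-1}e^{-\gamma_Nt}P_y(c)^2\rho_{N-2}(y)e^{-c^2}$.
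\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(1)] It is known that (\ref{collision-density}) has total mass $1$. This is a case of Lemma 1 of \cite{FTW}, which is proved there by Pfaffians; see also \cite{RSX}. It is also Theorem 1.6 of \cite{BKL}, where it is used to show that the symmetric matrices of norm $1$ with a multiple eigenvalue have $\binom N2$ times the volume of a sphere of the same dimension. In our proof, $\binom N2$ appears as the growth rate of $\|x\|^2/2$.
\item[\rm(2)] The time reversal of (\ref{ODE-a}) describes the mean curvature flow of the orthogonal conjugacy classes of real symmetric matrices; see \cite{LT}. So the class of a GOE matrix collapses under this flow after an exponentially distributed time.
\end{enumerate}
\end{remark}

The proof of Theorem \ref{memoryless-a} also works on $C_N^0$ and for any variance. We next show that there are no further examples.

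\begin{theorem}\label{characterization}
For a probability measure $\mu$ on $C_N^0$ the following are equivalent:
\begin{enumerate}
\item[\rm(1)] For each $y\in C_N^0$ there is a number $\chi(y)>0$ with $\mu(y\boxplus B)=\chi(y)\mu(B)$ for all Borel sets $B\subset C_N^0$.
\item[\rm(2)] For some $s>0$, $\mu$ has a density proportional to $\Delta(x)e^{-\|x\|^2/(2s)}$ with respect to Lebesgue measure on $C_N^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The coordinates $(\kappa_2,\ldots,\kappa_N)$ identify $(C_N^0,\boxplus)$ with a closed subsemigroup $S$ of $(\mathbb R^{N-1},+)$. A common shift of all particles changes only $\kappa_1$, so $\Delta(x)\,dx$ on $C_N^0$ corresponds to a multiple of Lebesgue measure on $S$. Hence (2) implies (1) as before.

Assume (1), and let $\mathbf u_2,\ldots,\mathbf u_N$ be the unit vectors of $\mathbb R^{N-1}$. The point $\mathbf u_2$ corresponds to $\Phi_2(0)$, whose coordinates are distinct. Thus $S$ contains a closed ball around $\mathbf u_2$ of some radius $\delta>0$, and hence the ball around $m\mathbf u_2$ of radius $m\delta$ for each $m\in\mathbb N$. In particular, every bounded set is moved into $S$ by adding a suitable element of $S$, and $S-S=\mathbb R^{N-1}$.

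We have $\chi(y)=\mu(y+S)\le1$ and $\chi(y+y')=\chi(y)\chi(y')$. So $\ell:=-\ln\chi$ is additive and nonnegative on $S$. It extends to an additive function on $\mathbb R^{N-1}$ which is bounded from below on a ball and therefore linear. The dilation of $x$ by $r>0$ multiplies $\kappa_j$ by $r^j$. Hence $r^2\mathbf u_2\pm\delta r^j\mathbf u_j\in S$, and $r\to\infty$ shows that $\ell(\mathbf u_j)=0$ for $j\ge3$. Thus $\ell=\lambda\kappa_2$ with some $\lambda\ge0$.

The locally finite measure $\omega:=e^{\ell}\mu$ satisfies $\omega(y+B)=\omega(B)$ for $y\in S$ and $B\subset S$. For a bounded Borel set $B\subset\mathbb R^{N-1}$ choose $y\in S$ with $y+B\subset S$ and put $\tilde\omega(B):=\omega(y+B)$. If $y'$ is another choice, then $\omega(y+B)=\omega(y+y'+B)=\omega(y'+B)$. So $\tilde\omega$ is a well-defined locally finite extension of $\omega$. It is invariant under translations from $S$, and hence under all translations. Consequently $\mu$ is a multiple of $e^{-\lambda\kappa_2}d\kappa$ on $S$. As $S$ has infinite Lebesgue measure, $\lambda>0$, and (2) follows from (\ref{norm-kappa}).
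\end{proof}

We finally turn to other temperatures and starting points. For $k=\beta/2>0$ let $(X_{s,k})_{s\ge0}$ be the Dyson Brownian motion on $C_N^A$ with generator $\frac12\sum_i\partial_i^2+kD$ and start in $a\in C_N^A$. By \cite{R1, RV}, $X_{1,k}$ has a density proportional to
$$J_k(x,a)\,\Delta(x)^{2k}e^{-\|x\|^2/2},$$
where the Bessel function $J:=J_k(\cdot,a)$ satisfies $(\sum_i\partial_i^2+2kD)J=\|a\|^2J$. Moreover, by R\"osler \cite{R2},
\begin{equation}\label{bessel}
J(x)=\int e^{\langle x,\eta\rangle}\,d\sigma_a(\eta)
\end{equation}
with a permutation invariant probability measure $\sigma_a$ on the convex hull of the permutations of $a$. For $a=0$, $X_{1,1/2}$ is a GOE spectrum.

\begin{theorem}\label{extremal}
Let $s>0$.
\begin{enumerate}
\item[\rm(1)] If $k\ge1/2$, then for each starting point $a$ and all $r\ge0$, $t>0$,
$$\mathbb P\bigl(T(X_{s,k})\ge r+t\bigr)\ \ge\ e^{-\gamma_Nt/s}\;\mathbb P\bigl(T(X_{s,k})\ge r\bigr).$$
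Equality holds if and only if $k=1/2$ and $a_1=\ldots=a_N$.
\item[\rm(2)] If $a=0$ and $k\ne1/2$, then $T(X_{s,k})$ is not exponentially distributed.
\end{enumerate}
\end{theorem}

\begin{proof}
As $T(\sqrt s\,x)=sT(x)$, we may assume $s=1$ by Brownian scaling. Let $X$ be a GOE spectrum and $\mu$ its law. Then $X_{1,k}$ has the law $h\mu$, where $h$ is a multiple of $J\Delta^{2k-1}$, and (\ref{scaling}) yields
$$\mathbb P\bigl(T(X_{1,k})\ge r+t\bigr)=e^{-\gamma_Nt}\int_{\{T\ge r\}}h\circ\Phi_t\,d\mu .$$
In the interior of $C_N^A$ we have $D\ln\Delta=\|\nabla\ln\Delta\|^2>0$. If $\eta^{ij}$ denotes $\eta$ with the coordinates $i,j$ interchanged, then (\ref{bessel}) gives
$$DJ(x)=\frac12\sum_{i<j}\int\frac{\eta_i-\eta_j}{x_i-x_j}\Bigl(e^{\langle x,\eta\rangle}-e^{\langle x,\eta^{ij}\rangle}\Bigr)d\sigma_a(\eta)\ \ge0,$$
because $\langle x,\eta-\eta^{ij}\rangle=(x_i-x_j)(\eta_i-\eta_j)$. The inequality is strict unless $\sigma_a$ is the point measure in $(\bar a,\ldots,\bar a)$, where $\bar a$ is the mean of the $a_i$. In that case the differential equation for $J$ gives $N\bar a^2=\|a\|^2$, i.e., $a_1=\ldots=a_N$. Hence for $k\ge1/2$ the function $h$ increases strictly along the flow, except for $k=1/2$ and $a_1=\ldots=a_N$, where it is constant along the flow. This proves (1).

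For $a=0$, the independence in Theorem \ref{main-a} shows that $T(X_{1,k})$ has a density proportional to $e^{-\gamma_Nt}\,\mathbb E\bigl(\Delta(\Phi_t(b(X)))^{2k-1}\bigr)$. For $t\downarrow0$, $\Delta(\Phi_t(b(X)))$ decreases to $0$. So the density tends to $0$ for $k>1/2$ and to $\infty$ for $k<1/2$, which implies (2).
\end{proof}

\section{The smallest gap in the Hermite case}

For $x\in C_m^A$ let
$$G(x):=\min_{1\le i<m}(x_{i+1}-x_i),\qquad U(x):=G(x)^2/4,$$
with $U:=\infty$ for $m\le1$. A gap $g=x_{i+1}-x_i$ satisfies
\begin{equation}\label{gap-ode}
D\Bigl(\frac{g^2}4\Bigr)=1-\frac{g^2}2\sum_{l\ne i,i+1}\frac1{(x_i-x_l)(x_{i+1}-x_l)}\ \le 1 .
\end{equation}
This identity is also the basis of \cite{CSV}. As some gap of $b(x)$ vanishes, it implies $U\le T$. The following theorem shows how far the distribution of $U$ is from the exponential distribution of $T$.

\begin{theorem}\label{gap-theorem}
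Let $X$ be a GOE spectrum with $N\ge2$ particles.
\begin{enumerate}
\item[\rm(1)] For all $u\ge0$,
$$e^{-u}-\frac{4u^2}{3N}\ \le\ \mathbb P\bigl(\gamma_NU(X)>u\bigr)\ \le\ e^{-u}.$$
\item[\rm(2)] For $N\to\infty$,
$$\sup_{u\ge0}\Bigl|\mathbb P\bigl(\gamma_NU(X)>u\bigr)-e^{-u}\Bigl(1-\frac{4u^2}{3N}\Bigr)\Bigr|=O\Bigl(\Bigl(\frac{\ln N}N\Bigr)^{3/2}\Bigr).$$
In particular, the Kolmogorov distance between the law of $\gamma_NU(X)$ and the standard exponential law is asymptotic to $16/(3e^2N)$.
\end{enumerate}
\end{theorem}

We need three lemmas. The first one replaces the lack of memory when the sets $\{T>t\}$ are replaced by $\{U>t\}$. For $m\ge2$, $t\ge0$, and a symmetric polynomial $f$ in $m$ variables put
\begin{align*}
F_m(f,t)&:=\int_{\{x\in C_m^A:\ U(x)>t\}}f(x)\rho_m(x)\,dx,\\
R_m(f,t)&:=4te^{-t}\int_{E_t}f(y,c-\sqrt t,c+\sqrt t)\\
&\qquad\qquad\times\sum_{l=1}^{m-2}\prod_{j:\,j\ne l}\bigl((c-y_j)^2-t\bigr)\,\rho_{m-2}(y)e^{-c^2}\,dy\,dc,
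\end{align*}
where
$$E_t:=\{(y,c)\in C_{m-2}^A\times\mathbb R:\ U(y)>t,\ |c-y_j|>3\sqrt t\ \text{ for all }j\}.$$
Notice that $Df$ is again a symmetric polynomial.

\begin{lemma}\label{flux}
For $t\ge0$,
$$F_m(f,t)=e^{-\gamma_mt}F_m(f,0)+\int_0^te^{-\gamma_m(t-r)}\bigl(F_m(Df,r)-R_m(f,r)\bigr)\,dr .$$
\end{lemma}

\begin{proof}
Almost every $x\in C_m^A$ has a unique closest pair of coordinates. We write this pair as $c\pm\sqrt t$ with $t=U(x)$ and collect the other coordinates in $y$. Up to null sets, this is a bijection onto $\{(t,y,c):\,t>0,\ (y,c)\in E_t\}$. The pair has the volume element $t^{-1/2}dc\,dt$, and its distance contributes the factor $2\sqrt t$ to $\Delta(x)$. Hence
\begin{equation}\label{coordinates}
\rho_m(x)\,dx=2e^{-t}\prod_j\bigl((c-y_j)^2-t\bigr)\,\rho_{m-2}(y)e^{-c^2}\,dy\,dc\,dt .
\end{equation}
In particular, $F_m(f,\cdot)$ is absolutely continuous. In these coordinates, (\ref{gap-ode}) reads
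\begin{equation}\label{DU}
DU=1-2t\sum_l\frac1{(c-y_l)^2-t}.
\end{equation}

Since $\Delta$ is harmonic and homogeneous of degree $\gamma_m$, the vector field $\rho_m\nabla\ln\Delta=e^{-\|x\|^2/2}\nabla\Delta$ has the divergence $-\gamma_m\rho_m$. Let $\psi$ be continuous with compact support in $]0,\infty[$, and $\varphi(t):=\int_0^t\psi$. The function $f\varphi(U)$ is locally Lipschitz and vanishes near $\partial C_m^A$. Integration by parts therefore gives $\int D(f\varphi(U))\rho_m=\gamma_m\int f\varphi(U)\rho_m$, that is,
$$\int\psi(U)\,(DU)\,f\rho_m\,dx=\int\varphi(U)\,(\gamma_mf-Df)\rho_m\,dx .$$
We use (\ref{coordinates}) and (\ref{DU}) on the left and Fubini's theorem on the right. As $\psi$ is arbitrary, we find for almost all $t$ that
$$-\partial_tF_m(f,t)-R_m(f,t)=\gamma_mF_m(f,t)-F_m(Df,t).$$
Variation of constants completes the proof.
\end{proof}

From now on let $n:=N-2$. For real polynomials in one variable we use the scalar product $\langle f,g\rangle_H:=\int_{\mathbb R}f(c)g(c)e^{-c^2}dc$ and its norm $\|\cdot\|_H$. For $y\in\mathbb R^n$ put $P_{y,l}(z):=P_y(z)/(z-y_l)$ and
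$$h_0(y):=\|P_y\|_H^2,\qquad h_1(y):=\sum_{l=1}^n\|P_{y,l}\|_H^2 .$$
These are symmetric polynomials in $y$. By Theorem \ref{main-a},
\begin{equation}\label{def-A}
A:=\int_{C_n^A}h_0\,\rho_n\,dy=\gamma_NZ_N/2 .
\end{equation}
The second lemma determines the constant in Theorem \ref{gap-theorem}.

\begin{lemma}\label{mean-S}
$\int_{C_n^A}h_1\,\rho_n\,dy=\frac23\,nA$.
\end{lemma}

\begin{proof}
Let $\mathbb E_*$ be the expectation with respect to the density $\pi$ in (\ref{collision-density}), and put
$$d_l:=y_l-c,\qquad M:=\sum_ld_l^{-1},\qquad S:=\sum_ld_l^{-2}.$$
We have to show that $\mathbb E_*S=2n/3$. Logarithmic differentiation yields
\begin{align*}
\sum_l\partial_{y_l}(\pi/d_l)&=\bigl(\tfrac32S-\tfrac12M^2-cM-n\bigr)\pi,\\
\partial_c(M\pi)&=(S-2M^2-2cM)\,\pi,\\
\partial_c(c\,\pi)&=(1-2cM-2c^2)\,\pi,
\end{align*}
where in the first line we used $\sum_{l\ne j}\frac1{d_l(d_l-d_j)}=-\frac12(M^2-S)$. Each $\pi/d_l$ is a polynomial times a Gaussian and vanishes for $y\in\partial C_n^A$. So all three lines have integral zero. Subtracting the last two lines from four times the first one, we get
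\begin{equation}\label{S-c}
5\,\mathbb E_*S=4n+1-2\,\mathbb E_*c^2 .
\end{equation}

To find $\mathbb E_*c^2$, consider on $C_N^A$ the vector field $V$ with $V_i(x):=\sum_{j\ne i}x_ix_j/(x_i-x_j)$. The derivative of $e_l$ along $V$ is $-\binom l2e_l$. As $(e_1,\ldots,e_N)$ has the Jacobian $\pm\Delta$, it follows that $\operatorname{div}(\Delta V)=-\sum_l\binom l2\Delta=-\binom{N+1}3\Delta$. Together with $\langle x,V\rangle=e_2$ this gives
$$\operatorname{div}(\rho_NV)=-\Bigl(\binom{N+1}3+e_2\Bigr)\rho_N .$$
The field $\rho_NV$ is smooth up to the boundary. At $(y,c,c)$ its inner normal component is $\sqrt2\,c^2P_y(c)^2\rho_n(y)e^{-c^2}$, and the surface element is $\sqrt2\,dy\,dc$. The divergence theorem now shows that, for a GOE spectrum $X$,
$$\gamma_N\,\mathbb E_*c^2=\binom{N+1}3+\mathbb E\,e_2(X).$$
From $\mathbb E\,e_1(X)^2=N$ and $\mathbb E\|X\|^2=N+\gamma_N$ we obtain $\mathbb E\,e_2(X)=-\gamma_N/2$. Hence $\mathbb E_*c^2=\frac n3+\frac12$, and (\ref{S-c}) gives the claim.
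\end{proof}

The third lemma collects standard inequalities for polynomials.

\begin{lemma}\label{markov}
Let $f,g$ be real polynomials of degree at most $n$. Then:
\begin{enumerate}
\item[\rm(1)] $\|f'\|_H\le\sqrt{2n}\,\|f\|_H$ and $\sup_cf(c)^2e^{-c^2}\le\sqrt{2n+1}\,\|f\|_H^2$.
\item[\rm(2)] If all zeros $z_l$ of $f$ are real, then $\sum_l\|f/(\cdot-z_l)\|_H^2\le4n\|f\|_H^2$.
\item[\rm(3)] On $C_n^A$ we have $0\le h_1\le4nh_0$, $\ |Dh_0|\le2nh_0$, and $|Dh_1|\le8n^2h_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orthonormal Hermite polynomials satisfy $\hat H_j'=\sqrt{2j}\,\hat H_{j-1}$, which gives the first inequality. The function $\phi(c):=f(c)e^{-c^2/2}$ is a linear combination of eigenfunctions of $-\partial_c^2+c^2$ with eigenvalues at most $2n+1$. Hence $\sup\phi^2\le\|\phi\|_{L^2}\|\phi'\|_{L^2}\le\sqrt{2n+1}\,\|\phi\|_{L^2}^2$, and (1) follows. By (1), the symmetric form
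$$\mathcal B(f,g):=\langle f',g'\rangle_H-\tfrac12\langle f'',g\rangle_H-\tfrac12\langle f,g''\rangle_H$$
satisfies $|\mathcal B(f,g)|\le4n\|f\|_H\|g\|_H$. Now (2) follows from $\sum_l(f/(\cdot-z_l))^2=(f')^2-ff''$. In particular, $h_1(y)=\mathcal B(P_y,P_y)$. Finally, $DP_y=-\frac12P_y''$ by Theorem \ref{known-a}, so that $Dh_0=-\langle P_y,P_y''\rangle_H$ and $Dh_1=-\mathcal B(P_y,P_y'')$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap-theorem}]
Write $\gamma:=\gamma_N$ and $t:=u/\gamma$. Lemma \ref{flux} with $m=N$ and $f=1$ states that
\begin{equation}\label{duhamel}
e^{-u}-\mathbb P(\gamma U(X)>u)=\frac1{Z_N}\int_0^te^{-\gamma(t-r)}R_N(1,r)\,dr .
\end{equation}
On $E_r$ we have $0\le\prod_{j\ne l}((c-y_j)^2-r)\le P_{y,l}(c)^2$. Thus, by Lemma \ref{mean-S} and (\ref{def-A}),
$$0\le R_N(1,r)\le4r\cdot\tfrac23nA=\tfrac43\,n\gamma Z_N\,r .$$
So (\ref{duhamel}) lies between $0$ and $\frac{2n}{3\gamma}u^2\le\frac{4u^2}{3N}$, which is (1).

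For (2) let $N$ be large and $L:=\ln N$. For $u>2L$, both terms in the difference in (2) are $O(N^{-2})$ by (1). So let $0\le r\le t\le2L/\gamma$. Then $n^2r=O(L)$ and $nr=O(L/N)$. All implied constants below are absolute.

\emph{Step 1: Reduction to $n$ particles.} With $d_j=y_j-c$ we have for each $l$
\begin{align*}
0&\le P_{y,l}(c)^2-\mathbf 1_{\{\min_j|d_j|>3\sqrt r\}}\prod_{j\ne l}(d_j^2-r)\\
&\le P_{y,l}(c)^2\Bigl(\mathbf 1_{\{|d_l|\le3\sqrt r\}}+\sum_{j\ne l}\frac{9r}{d_j^2}\Bigr).
\end{align*}
In fact, the last bracket is at least $1$ if some $|d_j|\le3\sqrt r$, and otherwise we use $1-\prod(1-r/d_j^2)\le\sum r/d_j^2$. By Lemma \ref{markov}(1) and (2) for $f=P_{y,l}$, the integral of the right hand side with respect to $e^{-c^2}dc$ is at most
$$\bigl(6\sqrt{(2n+1)r}+36nr\bigr)\|P_{y,l}\|_H^2 .$$
We sum over $l$, integrate with respect to $\rho_n(y)\,dy$ over $\{U(y)>r\}$, and apply Lemma \ref{mean-S} to the error. This gives
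\begin{equation}\label{step1}
R_N(1,r)=4re^{-r}\Bigl(F_n(h_1,r)+O\bigl(nA\sqrt{L/N}\bigr)\Bigr).
\end{equation}

\emph{Step 2: Evaluation of $F_n(h_1,r)$.} We use Lemma \ref{flux} once more, now with $m=n$ and $f=h_1$. By Lemma \ref{markov}(3),
\begin{equation}\label{step2a}
|F_n(Dh_1,r)|\le8n^2A,\qquad 0\le R_n(h_1,r)\le4n\,R_n(h_0,r).
\end{equation}
Let $y\in C_{n-2}^A$ and $c\in\mathbb R$. Two applications of Lemma \ref{markov}(2) give $\|P_y\|_H\le4n\|(\cdot-c)^2P_y\|_H$. Hence
\begin{align*}
h_0(y,c-\sqrt r,c+\sqrt r)&=\|((\cdot-c)^2-r)P_y\|_H^2\\
&\le(1+4nr)^2\int_{\mathbb R}(z-c)^4P_y(z)^2e^{-z^2}dz .
\end{align*}
For fixed $z$, Lemma \ref{markov}(2) for the polynomial $c\mapsto(c-z)^2P_y(c)$ shows that
$$\int_{\mathbb R}(z-c)^4\sum_lP_{y,l}(c)^2e^{-c^2}dc\le4n\int_{\mathbb R}(z-c)^4P_y(c)^2e^{-c^2}dc .$$
These two estimates imply
\begin{equation}\label{step2b}
R_n(h_0,r)\le16nr(1+4nr)^2A'
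\end{equation}
with
$$A':=\int_{C_{n-2}^A\times\mathbb R}h_0(y,c,c)\,P_y(c)^2\rho_{n-2}(y)e^{-c^2}\,dy\,dc .$$
Moreover, $h_0\circ\Phi_s\ge e^{-2ns}h_0$ by Lemma \ref{markov}(3). Theorem \ref{main-a} for $n$ particles thus yields
$$A=2\int_0^\infty\!\!\int e^{-\gamma_ns}\,h_0(\Phi_s(y,c,c))\,P_y(c)^2\rho_{n-2}(y)e^{-c^2}\,dy\,dc\,ds\ \ge\ \frac{2A'}{\gamma_n+2n},$$
so that $A'\le n^2A$. By (\ref{step2a}) and (\ref{step2b}), $R_n(h_1,r)=O(n^4rA)$. Lemmas \ref{flux} and \ref{mean-S} now give
\begin{equation}\label{step2}
F_n(h_1,r)=\tfrac23nA\,e^{-\gamma_nr}+O\bigl((n^2r+n^4r^2)A\bigr)=\tfrac23nA\bigl(e^{-\gamma_nr}+O(L^2/N)\bigr).
\end{equation}

\emph{Step 3: Conclusion.} As $\gamma=\gamma_n+2n+1$, we have $e^{-r-\gamma_nr}=e^{-\gamma r}+O(L/N)$. So (\ref{step1}), (\ref{step2}), and (\ref{def-A}) lead to
$$Z_N^{-1}R_N(1,r)=\tfrac43\,n\gamma r\,\bigl(e^{-\gamma r}+O(\sqrt{L/N})\bigr).$$
We insert this into (\ref{duhamel}) and obtain
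$$e^{-u}-\mathbb P(\gamma U(X)>u)=\frac{2n}{3\gamma}\,u^2e^{-u}+O\bigl(nt\sqrt{L/N}\bigr).$$
Here $nt=O(L/N)$ and $\frac{2n}{3\gamma}=\frac4{3N}+O(N^{-2})$. This proves the expansion. The last statement follows from $\max_{u\ge0}u^2e^{-u}=4e^{-2}$.
\end{proof}

\section{The Laguerre case}

Let $N\ge1$ and $\nu>0$. We now consider the ODE
\begin{equation}\label{ODE-b}
x_i'=\sum_{j:\,j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac\nu{x_i}\qquad(i=1,\ldots,N)
\end{equation}
on $C_N^B:=\{x\in\mathbb R^N:\,0\le x_1\le\ldots\le x_N\}$. By \cite{VW} and Section 3 of \cite{V}, Theorem \ref{known-a} remains true here with
$$P_x(u):=\prod_{i=1}^N(u-x_i^2),\qquad K_t:=\exp\bigl(-t(2u\partial_u^2+2\nu\partial_u)\bigr).$$
This is the inverse Bessel heat equation of \cite{V} in the variable $u=z^2$; see also \cite{CM}. The flow $\Phi_t$, the age $T$, and the collision point $b$ now depend on $\nu$.

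Let $X$ be the vector of the ordered singular values of a real $N\times(N+1)$ matrix with independent standard normal entries. Its density on $C_N^B$ is proportional to
\begin{equation}\label{density-b}
e^{-\|x\|^2/2}\prod_ix_i\prod_{i<j}(x_j^2-x_i^2);
\end{equation}
see \cite{F}. This single ensemble works for all $\nu$.

\begin{theorem}\label{main-b}
For each $\nu>0$, $T(X)$ is exponentially distributed with rate $\gamma:=N(N+\nu-1)$ and independent of $b(X)$. The collision takes place at the origin, i.e., $b(X)_1=0$, with probability $\nu/(N+\nu-1)$.
\end{theorem}

\begin{proof}
The polynomial factor in (\ref{density-b}) is a multiple of the Jacobian of $x\mapsto P_x$. The generator of $K_t$ lowers degrees, so $\det K_t=1$. The coefficient of $u^{N-1}$ in $K_tP_x$ shows that $\|\Phi_t(x)\|^2=\|x\|^2+2\gamma t$. Hence (\ref{scaling}) holds, and Lemma \ref{age-lemma} gives the first statement.

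As in the proof of Theorem \ref{main-a}, the configurations with a collision at the origin and those with a collision of two particles are parametrized, up to null sets, by
$$(t,Q)\mapsto K_t(uQ)\qquad\text{and}\qquad(t,c,Q)\mapsto K_t((u-c)^2Q)$$
respectively. The derivatives at $t=0$ are again triangular, and the Jacobians have the moduli $2\nu|Q(0)|$ and $8cQ(c)^2$. After integration over $t$, the two events thus have probabilities $\nu I_1/\gamma$ and $I_2/\gamma$ with numbers $I_1,I_2$ which do not depend on $\nu$. Therefore $\nu I_1+I_2=N(N+\nu-1)$ for all $\nu>0$, and so $I_1=N$.
\end{proof}

The free parameter $\nu$ leads to a joint bound for the smallest singular value and the smallest gap.

\begin{corollary}
For $N\ge2$ and $a,s>0$,
$$\mathbb P\bigl(X_1\ge a,\ G(X)\ge s\bigr)\le\exp\Bigl(-\frac{Na^2}2-\frac{N(N-1)s^2}4\Bigr).$$
\end{corollary}

\begin{proof}
Along (\ref{ODE-b}) we have $(x_1^2)'=2\nu+\sum_{j>1}4x_1^2/(x_1^2-x_j^2)\le2\nu$. A gap $g=x_{i+1}-x_i$ satisfies $g'\le2/g$, since the terms $1/(x_i+x_{i+1})$ cancel and the functions $\nu/z$ and $1/(z\pm x_l)$ with $l\ne i,i+1$ decrease on $[x_i,x_{i+1}]$. Starting from $b(x)$ we conclude that $\min(x_1^2/(2\nu),\,G(x)^2/4)\le T(x)$. Now choose $\nu:=2a^2/s^2$. Then the event in question implies $T(X)\ge s^2/4$, and Theorem \ref{main-b} applies.
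\end{proof}

\begin{remark}
The exponential law extends to every reduced root system with positive roots $R_+$ and positive multiplicities $k_\alpha$ which are invariant under the reflection group. Put
$$v(x):=\sum_{\alpha\in R_+}\frac{k_\alpha\,\alpha}{\langle\alpha,x\rangle},\qquad\Pi(x):=\prod_{\alpha\in R_+}\langle\alpha,x\rangle,\qquad\gamma:=\sum_{\alpha\in R_+}k_\alpha .$$
Along $x'=v(x)$, the function $\|x\|^2/2$ grows with speed $\gamma$, and $\prod\langle\alpha,x\rangle^{k_\alpha}$ increases. So the solutions stay in the open chamber for all positive times. Moreover, $\operatorname{div}(\Pi v)$ is an alternating polynomial of smaller degree than $\Pi$, and hence zero. By Liouville's formula, the probability measure proportional to $\Pi(x)e^{-\|x\|^2/2}dx$ on the open chamber satisfies (\ref{scaling}). Under this measure, the backward existence time is thus exponentially distributed with rate $\gamma$.
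\end{remark}

\section{The Jacobi case}

Let $N\ge1$ and $p,q>N-1$. The next model is the ODE
\begin{equation}\label{ODE-jacobi}
x_i'=(p-q)-(p+q)x_i+2\sum_{j:\,j\ne i}\frac{1-x_ix_j}{x_i-x_j}\qquad(i=1,\ldots,N)
\end{equation}
on $A_N:=\{x\in\mathbb R^N:\,-1\le x_1\le\ldots\le x_N\le1\}$. By \cite{AVW} and Section 4 of \cite{V}, Theorem \ref{known-a} holds with $P_x(z)=\prod_i(z-x_i)$ and $K_t:=e^{-t\mathcal L}$, where
$$\mathcal L:=(1-z^2)\partial_z^2+\bigl((p-q)-(p+q-2N+2)z\bigr)\partial_z+N(p+q-N+1).$$
The operator $\mathcal L$ is triangular on the monomials, with the diagonal entry $l(p+q+1-l)$ at $z^{N-l}$. Hence the affine map $K_t$ of $\mathcal M_N$ has the determinant $e^{-\gamma_{p,q}t}$ with
\begin{equation}\label{rate-jacobi}
\gamma_{p,q}:=\sum_{l=1}^Nl(p+q+1-l)=\frac{N(N+1)(3p+3q-2N+2)}6 .
\end{equation}
This contraction of volume takes over the role of the Gaussian factor.

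\begin{theorem}\label{main-jacobi}
Let $X$ have a density proportional to $\Delta(x)$ on $A_N$. Then for all $p,q>N-1$, $T(X)$ is exponentially distributed with rate $\gamma_{p,q}$ and independent of $b(X)$. The probabilities of a collision with $-1$, with $1$, and between two particles are in the ratio
$$3(p-N+1)\ :\ 3(q-N+1)\ :\ 4(N-1).$$
\end{theorem}

\begin{proof}
The polynomial $P_X$ is uniformly distributed on $\{P_x:\,x\in A_N\}$, so (\ref{scaling}) follows from the value of $\det K_t$. The three types of collisions are parametrized by $K_t((z+1)Q)$, $K_t((z-1)Q)$, and $K_t((z-c)^2Q)$. The moduli of the Jacobians are $e^{-\gamma_{p,q}t}$ times
$$2(p-N+1)|Q(-1)|,\qquad2(q-N+1)|Q(1)|,\qquad4(1-c^2)Q(c)^2 .$$
As in the proof of Theorem \ref{main-b}, the three probabilities, multiplied by $\gamma_{p,q}$, therefore equal $(p-N+1)I_-$, $(q-N+1)I_+$, and $I_0$, where $I_\pm,I_0$ do not depend on $p,q$. Their sum is
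$$\gamma_{p,q}=\frac{N(N+1)}6\bigl(3(p-N+1)+3(q-N+1)+4(N-1)\bigr),$$
and a comparison of coefficients finishes the proof.
\end{proof}

We now apply this to Weil polynomials. Let $r$ be a prime power. We denote by $\mathcal W_N(r)$ the finite set of all polynomials of the form
$$f(u)=\prod_{j=1}^N(u^2-2\sqrt r\,x_ju+r)=\sum_{l=0}^{2N}a_lu^{2N-l}\qquad(x\in A_N)$$
with integer coefficients. Here $a_0=1$ and $a_{N+l}=r^la_{N-l}$. The characteristic polynomials of Frobenius of the $N$-dimensional abelian varieties over $\mathbb F_r$ belong to this set, whose elements are counted as lattice points in \cite{DH}. Following Section 3 of \cite{ACM}, we put
$$\Xi_t(\theta):=\frac{a_N}{r^{N/2}}+2\sum_{m=1}^N\frac{a_{N-m}}{r^{(N-m)/2}}\,e^{tm^2}\cos m\theta$$
and define the de Bruijn-Newman constant
$$\Lambda(f):=\inf\{t\in\mathbb R:\ \Xi_t\text{ has only real zeros}\}\in[-\infty,0].$$

\begin{corollary}\label{weil}
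For fixed $N\ge1$ and $t\ge0$,
$$\lim_{r\to\infty}\frac{\#\{f\in\mathcal W_N(r):\ \Lambda(f)\le-t\}}{\#\mathcal W_N(r)}=\exp\Bigl(-\frac{N(N+1)(4N-1)}6\,t\Bigr).$$
\end{corollary}

\begin{proof}
Take $p=q=N-\frac12$. With $z=\cos\theta$ we then have $\mathcal L=\partial_\theta^2+N^2$. As
$$\Xi_0(\theta)=r^{-N}e^{-iN\theta}f(\sqrt r\,e^{i\theta})=2^NP_x(\cos\theta),$$
it follows that $\Xi_t(\theta)=2^Ne^{N^2t}(K_tP_x)(\cos\theta)$ for $t\in\mathbb R$. This function has only real zeros if and only if all zeros of $K_tP_x$ lie in $[-1,1]$. Hence $\Lambda(f)=-T(x)$.

By the formula for $\Xi_0$, the numbers $a_lr^{-l/2}$ ($l=1,\ldots,N$) are affine coordinates of $P_x\in\mathcal M_N$, and this coordinate system does not depend on $r$. In these coordinates, $\mathcal W_N(r)$ is the intersection of $\mathcal P:=\{P_x:\,x\in A_N\}$ with the lattice $\prod_lr^{-l/2}\mathbb Z$, whose mesh tends to $0$. The condition $\Lambda(f)\le-t$ means $P_x\in K_t\mathcal P$. The sets $\mathcal P$ and $K_t\mathcal P$ are compact and semialgebraic, hence Jordan measurable. So the quotient tends to $\det K_t$, which is given by (\ref{rate-jacobi}).
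\end{proof}

For $N=1$ this agrees with the formula $\Lambda(f)=\ln(|a_1|/(2\sqrt r))$ of \cite{ACM}. Notice that Corollary \ref{weil} counts each polynomial once. It makes no statement about families of curves, in which the polynomials occur with other weights.

\section{The noncompact Jacobi case}

For $N\ge1$ and $p,q>N-1$, the noncompact model is
\begin{equation}\label{ODE-noncompact}
x_i'=(q-p)+(p+q)x_i+2\sum_{j:\,j\ne i}\frac{x_ix_j-1}{x_i-x_j}\qquad(i=1,\ldots,N)
\end{equation}
on $C_N=\{x\in\mathbb R^N:\,1\le x_1\le\ldots\le x_N\}$; see \cite{AVW} and Section 5 of \cite{V}. The right hand side is the negative of that of (\ref{ODE-jacobi}). So Theorem \ref{known-a} holds with $K_t=e^{t\mathcal L}$, and the flow expands volume. To compensate for this we use the function
$$\tau(x):=x_1+\ldots+x_N+\frac{N(q-p)}{p+q}\ \ge\ \frac{2Nq}{p+q}>0 .$$

\begin{theorem}
Let $m>N(N+1)/2$, and let $X$ have a density proportional to $\tau(x)^{-m}\Delta(x)$ on $C_N$. Then $T(X)$ is exponentially distributed with rate $m(p+q)-\gamma_{p,q}$ and independent of $b(X)$.
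\end{theorem}

\begin{proof}
As $\tau(x)$ is comparable with $\|x\|$ on $C_N$, the function $\tau^{-m}\Delta$ is integrable. The rate is positive, since $\gamma_{p,q}\le(p+q)N(N+1)/2$. Summation of (\ref{ODE-noncompact}) over $i$ gives $\tau\circ\Phi_t=e^{(p+q)t}\tau$, while $\det K_t=e^{\gamma_{p,q}t}$. Hence (\ref{scaling}) holds.
\end{proof}

\section{The torus case}

Let $N\ge2$. The last model consists of particles $\zeta_j=e^{ix_j}$ on the unit circle $\mathbb T$ whose angles satisfy
\begin{equation}\label{ODE-torus}
x_j'=\sum_{l:\,l\ne j}\cot\Bigl(\frac{x_j-x_l}2\Bigr)\qquad(j=1,\ldots,N).
\end{equation}
As state space we take the set $C_N^{\mathbb T}$ of unordered $N$-tuples in $\mathbb T$, and we regard the tuples with a multiple point as its boundary. By Section 6 of \cite{V}, Theorem \ref{known-a} holds with $P_\zeta(z)=\prod_j(z-\zeta_j)$ and $K_t=\exp(t(z^2\partial_z^2-(N-1)z\partial_z))$; see also \cite{T}. In other words,
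\begin{equation}\label{flow-torus}
e_l(\Phi_t(\zeta))=e^{-l(N-l)t}e_l(\zeta)\qquad(l=1,\ldots,N).
\end{equation}
The role of $\boxplus$ is now played by the multiplicative convolution, which is defined by
$$e_l(\eta\boxtimes\zeta)=\binom Nl^{-1}e_l(\eta)\,e_l(\zeta)\qquad(l=1,\ldots,N).$$
By the composition theorem of Szeg\H{o} \cite{S}, $\eta\boxtimes\zeta\in C_N^{\mathbb T}$ for $\eta,\zeta\in C_N^{\mathbb T}$. Let $Z$ be a COE spectrum, i.e., let its angles have a density proportional to $\prod_{j<l}|\zeta_j-\zeta_l|$; see \cite{F}.

\begin{theorem}\label{main-torus}
Let $\eta\in C_N^{\mathbb T}$ with $e_l(\eta)\ne0$ for all $l$. Then for all Borel sets $B\subset C_N^{\mathbb T}$,
$$\mathbb P(Z\in\eta\boxtimes B)=\prod_{l=1}^{N-1}\frac{|e_l(\eta)|}{\binom Nl}\cdot\mathbb P(Z\in B).$$
In particular, $T(Z)$ is exponentially distributed with rate $N(N^2-1)/6$ and independent of $b(Z)$.
\end{theorem}

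\begin{proof}
The map $\zeta\mapsto(e_1(\zeta),\ldots,e_N(\zeta))$ is injective on $C_N^{\mathbb T}$ and takes values in the real $N$-dimensional manifold
$$\Sigma:=\{w\in\mathbb C^N:\ |w_N|=1,\ \ w_{N-l}=w_N\overline{w_l}\ \text{ for }1\le l<N\}.$$
The measure $|dw_1\wedge\ldots\wedge dw_N|$ on $\Sigma$ pulls back to $\prod_{j<l}|\zeta_j-\zeta_l|\,dx$, because $|d\zeta_j/dx_j|=1$. The convolution with $\eta$ corresponds to the diffeomorphism $w_l\mapsto\lambda_lw_l$ of $\Sigma$ with $\lambda_l:=e_l(\eta)/\binom Nl$. It multiplies this measure by $\prod_l|\lambda_l|$, where $|\lambda_N|=1$. This proves the formula.

By (\ref{flow-torus}), $\Phi_t$ is the convolution with $\eta=\Phi_t(1,\ldots,1)$, for which $\lambda_l=e^{-l(N-l)t}$. As $\sum_ll(N-l)=N(N^2-1)/6$, Lemma \ref{age-lemma} yields the second statement.
\end{proof}

As before, the age controls the smallest gap.

\begin{corollary}
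Let $G$ be the smallest angular distance between two points of a COE spectrum. Then for all $N\ge2$ and $s\in[0,\pi]$,
$$\mathbb P(G\ge s)\le\bigl(\cos(s/2)\bigr)^{N(N^2-1)/6}.$$
\end{corollary}

\begin{proof}
Let $g\in\,]0,2\pi[$ be the length of the arc between two consecutive particles. As the cotangent decreases on $]0,\pi[$, (\ref{ODE-torus}) implies $g'\le2\cot(g/2)$. Hence $e^t\cos(g/2)$ is nondecreasing along the flow. One of the arcs has length $0$ at $b(Z)$, and thus $\cos(G/2)\ge e^{-T(Z)}$. Now apply Theorem \ref{main-torus}.
\end{proof}

\begin{remark}
The last bound is an equality for $N=2$. For $s=\sigma N^{-3/2}$ and $N\to\infty$ it tends to $e^{-\sigma^2/48}$, which is the limit of the left hand side by Feng and Wei \cite{FW}. So it is asymptotically sharp as well.
\end{remark}

\end{document}
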